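# Relaying for the Opponent: the Covert Capacity of No-Regret Learning in Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** In a two-team network game, each team communicates over its own links and each member sees only the action of the local opponent. We ask how much a team's learning allows its opponents to communicate when they have no links at all. Fix a network and a nondegenerate game in which the learning team has finitely many pure actions. We show that the least number of bits that a team with regret $R$ over $T$ rounds must reliably relay is
$$\Theta\Big(\min\Big\{T^2/R^2,\ \sqrt{T\log(2+T^{3/2}/R^2)}\Big\}\Big).$$
This is $\Theta(\sqrt{T\log T})$ at the optimal regret, and it does not improve until the regret approaches $T^{3/4}$. For deterministic teams the answer is $\Theta(T^2/R^2)$. The general lower bound comes from a single code that works against every no-regret team. The upper bound keeps the gossip step of team-based dual averaging and replaces its projection step.

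## I. INTRODUCTION

Agents on a network can pursue a common objective while talking only to their neighbors. Dual averaging [2] and its distributed version [3] do so at a rate governed by the spectral gap of the network. Similar methods apply when two such groups compete [4], [5]. In the model of Talebi, Alemzadeh, Ratliff and Mesbahi [1], every node hosts one member of each team. Teammates exchange dual variables, and opponents see each other's local actions. The team-based dual averaging (TDA) algorithm of [1] has regret $O(\sqrt T\log T)$ at every node.

A premise of this model is that the teams share no information. However, the regret at one node is measured against the opponents' actions at all nodes. A member with small regret must therefore react to distant opponents, and the local opponent sees the reaction. In effect, a learning team lends its network to its rival. How many of the rival's bits must it carry?

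Signaling through actions is a classical theme in control [6], security [7] and repeated games [8]. Closest in spirit is Falco [9], who studies when the incentives of an informed opponent make it a relay for a team that cannot communicate. Our relay is constrained only by a regret bound, and it may be designed to obstruct communication.

The closest quantitative results come from online learning. Chen et al. [10] show that a player whose action is visible to the adversary needs $\Theta(T^2/R^2)$ changes of action to have regret $R$. This gives no lower bound on information, since an action that changes often need not be informative. Randomized learners can switch less, but only against oblivious opponents [11]. The lower bounds of Asi et al. [12] against adaptive opponents concern differential privacy and use at least $2T$ actions. The distributed experts protocols of [13], [14] have communication bounds of order $T^2/R^2$ or more, which is linear in $T$ at the optimal regret. To our knowledge, no nontrivial bound on the relayed information was known at that regret level against adaptive opponents.

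In this work, we determine the whole trade-off up to constant factors. Two opponents who know nothing about the learning algorithm except its regret bound can pass $\Omega(\sqrt{T\log T})$ bits through it, even when it has only two actions. Conversely, a modification of TDA has regret $O(\sqrt T)$ and relays only $O(\sqrt{T\log T})$ bits. Randomization is essential here, since every deterministic team with that regret relays $\Omega(T)$ bits.

Standard tools are collected in §II. The model and the algorithm are described in §III, and the bounds are proved in §IV. We compare them with TDA in §V and conclude in §VI.

## II. MATHEMATICAL PRELIMINARIES

Logarithms are natural, $e_a$ is a standard basis vector, and $x_+=\max\{x,0\}$. Scalar operations act on vectors coordinatewise, and $\operatorname{clip}$ is the projection onto $[-1,1]$. Relative entropy is denoted by $\mathrm{KL}$ and mutual information by $I$. We use the following standard facts.

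**(F1)** [18] The map $w\mapsto e^{w}/\sum_a e^{w_a}$ is $1$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. For losses $c_t\in[-1,1]^m$, the rule $p_t\propto\exp(-\eta\sum_{s<t}c_s)$ has regret at most $\log m/\eta+\eta T/2$.

**(F2)** [18] If $|X|\le c$, then $\log\mathbb Ee^X\le\mathbb EX+c^2/2$. For an adapted sequence $X_1,\dots,X_L\in[-1,1]$, the average of $X_k-\mathbb E[X_k\mid\text{past}]$ is at least $\gamma>0$ with probability at most $e^{-L\gamma^2/2}$.

**(F3)** [19] Let $c_t\in\mathbb R^d$ satisfy $\|c_t\|_2\le2$. Set $\theta_1=0$ and $\theta_{t+1}=\operatorname{clip}(\theta_t-\frac12\sqrt{d/h}\,c_t)$. Then $\sum_{t\le h}\langle\theta_t-\theta,c_t\rangle\le2\sqrt{dh}$ for every $\theta\in[-1,1]^d$.

**(F4)** [20] For probability vectors $p,q$, we have $\langle p,f\rangle\le\mathrm{KL}(p\|q)+\log\langle q,e^f\rangle$. For any kernel $\pi$, we have $I(X;Y\mid W)\le\mathbb E\,\mathrm{KL}(\mathbb P_{Y\mid X,W}\|\pi_W)$. If a uniform message $M\in\mathcal M$ can be decoded from $Y$ with error probability at most $\delta$, then $(1-\delta)\log|\mathcal M|\le I(M;Y)+\log2$.

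## III. PROBLEM SETUP

### A. Team-based Dual Averaging

Teams A and B each have one member at each of $n\ge2$ nodes. In rounds $t=1,\dots,T$, the two members at node $i$ simultaneously choose $x_i(t)\in\mathcal X_A$ and $y_i(t)\in\mathcal X_B$, and then observe each other's choice.

Team B has $m\ge2$ pure actions. Thus $\mathcal X_B$ is the probability simplex in $\mathbb R^m$, and the local costs are $f_{B,i}(x,y)=\langle g_i(x),y\rangle$ with $g_i(x)\in[-1,1]^m$. The costs of team A play no role. With $\bar g(t)=\frac1n\sum_i g_i(x_i(t))$, the regret of [1] at node $j$ is
$$\mathcal R_j=\sum_{t=1}^T\langle\bar g(t),y_j(t)\rangle-\min_{a}\sum_{t=1}^T\bar g_a(t).\tag{1}$$

Team B communicates through a doubly stochastic matrix $P$ with second singular value $\sigma_2(P)<1$. In TDA, node $j$ updates
$$z_j(t+1)=\sum_iP_{ji}z_i(t)+g_j(x_j(t)),\qquad z_j(1)=0,\tag{2}$$
and plays a regularized projection of $-z_j(t)$. Let $\bar z(t)=\sum_{s<t}\bar g(s)$. Unrolling (2) gives
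$$\|z_j(t)-\bar z(t)\|_\infty\le\Delta:=\max_j\sum_{s\ge0}\sum_i\big|(P^s)_{ji}-\tfrac1n\big|.\tag{3}$$
The inner sum is at most $\min\{2,\sqrt n\,\sigma_2(P)^s\}$, and it is at least $1$ when $s=0$. Hence $1\le\Delta\le(3+\log n)/(1-\sigma_2(P))$.

### B. Our Model

An *algorithm* for team B is any rule that chooses its actions from the past and from private randomness. It *has regret $R$* if $\mathbb E\mathcal R_j\le R$ at every node, against every randomized opponent who may react to all past actions.

We now remove all links of team A.

***Definition 1:*** A *silent code* consists of a sender node $i$, a receiver node $j\ne i$, a finite message set $\mathcal M$, and strategies for team A of the following form. The members share a seed $\omega$, and only the sender knows the uniform message $M\in\mathcal M$. The seed, the message and team B's randomness are independent. Each member acts on this knowledge and on the past actions of the local opponent. Finally, the receiver guesses $M$ from $\omega$ and $y_j(1),\dots,y_j(T)$.

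For $\delta\in(0,1)$, the *relay capacity* $\mathcal C_\delta$ of an algorithm is the supremum of $\log|\mathcal M|$ over silent codes with error probability at most $\delta$.

Our bounds are stated in terms of
$$\Psi(d,R)=\min\Big\{\frac{dT^2}{R^2},\ \sqrt{dT\log\big(2+\sqrt d\,T^{3/2}/R^2\big)}\Big\}.\tag{4}$$

### C. Discreet Dual Averaging

The proposed algorithm communicates only through (2). We describe it at node $j$ and suppress this index. First, the node turns its dual variable into bounded surrogate losses,
$$c_t=\operatorname{clip}\big(z_j(t+1)-w_t\big),\qquad w_{t+1}=w_t+c_t,\qquad w_1=0.\tag{5}$$
Second, it pulls its strategy $p_t$ toward a moving average $q_t$:
$$p_{t+1}\propto p_t^{1-\rho}q_t^{\rho}e^{-\eta c_t},\qquad q_{t+1}=(1-\rho)q_t+\rho p_t.\tag{6}$$

Pulls toward past or reference strategies have been used for tracking [15] and for stabilizing self-play [16], [17]. Their purpose here is different. An observer can estimate $q_t$ from earlier actions, so a new action reveals roughly $\mathrm{KL}(p_t\|q_t)$. The pull makes this same quantity appear in the regret with a negative sign. A node that has revealed much has therefore gained much, and it can afford a smaller stepsize.

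**Algorithm 1** Discreet Dual Averaging

1. **Inputs:** the horizon $T$, a target regret $R$, and an integer $J\ge0$.
2. **Set** $\eta_k=6\cdot2^{1-k}\log m/R$, $\ \rho=\sqrt{J\log m/(mT)}$, and $\tau=\lfloor4\log m/(5\eta_{J+1}^2T)\rfloor$.
3. **After every round**, perform (2) and (5). Stop after round $T$.
4. **Phases $k=1,\dots,J$:** Start with $p_t$ and $q_t$ uniform. In each round, draw a fresh $a_t\sim p_t$, play $e_{a_t}$, and apply (6) with $\eta=\eta_k$. End the phase once the sum of $\rho\,\mathrm{KL}(p_t\|q_t)$ over its rounds reaches $9\log m$.
5. **Phase $J+1$:** Split the remaining rounds into batches of length $\tau$. Throughout a batch, play $p_t\propto\exp(-\eta_{J+1}\tau\lfloor W/\tau\rfloor)$, where $W$ is the sum of the $c_s$ over the earlier batches.

The last phase is a quantized form of the mini-batching in [10]. For $J=0$ the algorithm is deterministic.

## IV. MAIN RESULTS

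A team with a dominant action need not relay anything, so a lower bound requires a condition on the game.

***Definition 2:*** Let $d\ge1$ and $\kappa\in(0,1]$. The game is *$(d,\kappa)$-responsive* if one can choose

- nodes $i\ne j$, and fixed actions for team A at all other nodes,
- actions for team A at $i$ and at $j$, indexed by $s\in[-1,1]^d$ and $r\in[-1,1]^d$ respectively, and
- a map $v$ from $\mathcal X_B$ to the unit $\ell_1$-ball of $\mathbb R^d$,

such that every play using these actions satisfies, with $v_t=v(y_j(t))$,
$$\mathcal R_j\ge\kappa\Big(\frac1d\Big\|\sum_t(s_t+r_t)\Big\|_1-\sum_t\langle s_t+r_t,v_t\rangle\Big).\tag{7}$$

***Lemma 1:*** (a) The game with $m=2d$, $\mathcal X_A=[-1,1]^d$ and $g_i(x)=(-x,x)$ at all nodes is $(d,1/n)$-responsive.

(b) Suppose that team B has exactly two best pure actions against some profile of local actions of team A. Suppose also that, at two nodes, A's action is interior, the cost vector is continuously differentiable, and the local cost difference of these two pure actions has nonzero gradient. Then the game is $(1,\kappa)$-responsive for some $\kappa$.

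*Proof:* (a) Let the other nodes play $0$, and let $v(y)$ be the first half of $y$ minus the second half. Then $n\mathcal R_j=\|\sum_t(s_t+r_t)\|_\infty-\sum_t\langle s_t+r_t,v_t\rangle$.

(b) Call the two actions $1$ and $2$. For small $\kappa$, the two nodes can perturb their actions so that $\bar g_2-\bar g_1=2\kappa(s+r)$, while $\bar g_a\ge\bar g_2$ for all $a\ge3$. Let $v(y)=2\langle e_1,y\rangle-1$. Then $\langle\bar g,y\rangle\ge\frac12(\bar g_1+\bar g_2)-\kappa(s+r)v(y)$. Comparing with the better of actions $1$ and $2$ gives (7). ■

### A. A Code for All No-Regret Teams

Consider a $(d,\kappa)$-responsive game. The sender will play a random walk. The receiver will run a learning rule of its own, which prevents team B from profiting unless team B steers the receiver according to the steps of the walk.

The code has $L$ *stages*, each made of $N$ *blocks* of $h$ rounds, where $LNh\le T$. In any remaining rounds $s_t=r_t=0$. Set
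$$H=h\sqrt N,\qquad K=dNL,\qquad\mu_k=\lambda^{k-L},$$
where $\lambda\ge2$. The seed assigns to each of $\lceil e^{K/400}\rceil$ messages an independent uniform codeword in $\{\pm1\}^K$. A codeword consists of one vector $\epsilon_b\in\{\pm1\}^d$ for each block $b$.

In block $b$ of stage $k$, the sender plays $s_t=\mu_k\epsilon_b$ and the receiver plays $r_t=\mu_k\theta_t$. Here $\theta_t=0$ in the first round $t_b$ of the block, and within the block
$$\theta_{t+1}=\operatorname{clip}\Big(\theta_t-\tfrac12\sqrt{d/h}\,(v_t-u_t)\Big),\qquad u_t=-\frac1d\operatorname{clip}\Big(\frac2H\sum_{t'<t}\theta_{t'}\Big).\tag{8}$$
The last sum runs over the current stage. The adversary of [10] also uses a threshold that moves with its own cumulative play. Our threshold $u_t$ moves in the opposite direction.

The receiver estimates $\epsilon_b$ by
$$\hat\epsilon_b=\frac{dN}{H}\sum_{t\in b}(u_t-u_{t_b}).$$
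Each coordinate of $u_t$ moves by at most $2/(dH)$ per round within a stage, so $\hat\epsilon_b\in[-1,1]^d$. The receiver outputs the message whose codeword has the largest inner product with $\hat\epsilon$.

With all sums restricted to stage $k$, define
$$S_k=h\sum_b\epsilon_b,\qquad U_k=\sum_t\theta_t,\qquad\Gamma_k=\sum_b\sum_{t\in b}\langle\epsilon_b+\theta_t,v_t\rangle,$$
$$\xi_k=h\sum_b\langle\epsilon_b,u_{t_b}\rangle,\qquad Q_k=\frac1{dN}\sum_b\langle\epsilon_b,\hat\epsilon_b\rangle\in[-1,1].$$
Thus $\Gamma_k$ is the normalized gain of team B, and $Q_k$ measures the accuracy of the receiver.

***Lemma 2:*** If $h\ge10^4dN$, then for every sequence of actions of team B,
$$\Gamma_k+\|U_k\|_1/d\le(0.271+Q_k)H+\xi_k.\tag{9}$$

*Proof:* We have $\|v_t-u_t\|_2\le2$. Applying (F3) in each block with comparator $-\epsilon_b$ gives
$$\sum_b\sum_{t\in b}\langle\epsilon_b+\theta_t,v_t-u_t\rangle\le2N\sqrt{dh}=2H\sqrt{dN/h}\le0.02H.\tag{10}$$
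Let $\phi(x)=\int_0^x\operatorname{clip}(2s/H)\,ds$. Then $\phi(x)\ge|x|-H/4$, and $\phi(x+\theta)\le\phi(x)+\phi'(x)\theta+1/H$ for $|\theta|\le1$. Telescoping in each coordinate, and using $Nh/H=H/h$, gives
$$\sum_t\langle\theta_t,u_t\rangle\le-\|U_k\|_1/d+H/4+H/h.$$
Finally, $\sum_b\sum_{t\in b}\langle\epsilon_b,u_t\rangle=\xi_k+HQ_k$ by definition. Adding the three relations and using $h\ge10^4$ proves (9). ■

The amplitudes $\mu_k$ grow so that gains from earlier stages cannot pay for the current one. Write $R'=2R/\kappa$.

***Lemma 3:*** Suppose that team B has regret $R$, that (9) holds, and that $H\ge\lambda^LR'$. Then the decoding error probability is at most $70/\lambda+2e^{-L/400}$.

*Proof:* Let $\mathcal F_k$ be generated by the transmitted signs and all actions up to the end of stage $k$. Put
$$Y_k^\pm=\|S_k+U_k\|_1/d\pm\Gamma_k,\qquad\bar Y_k=\mathbb E[Y_k^-\mid\mathcal F_{k-1}].$$
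Each $\epsilon_b$ is independent of all play before block $b$, so $\mathbb E[\xi_k\mid\mathcal F_{k-1}]=0$. Each coordinate of $S_k$ has second moment $H^2$ and fourth moment at most $3H^4$. By Hölder's inequality, its mean absolute value lies between $H/\sqrt3$ and $H$. Hence (9) gives
$$\mathbb EY_k^+\le3H,\qquad\mathbb E[Q_k\mid\mathcal F_{k-1}]\ge0.3-\bar Y_k/H.\tag{11}$$

To bound $\bar Y_k$, apply the regret guarantee to the following auxiliary opponent. It follows the code for $k-1$ stages, runs stage $k$ only if $\bar Y_k>0$, and then plays $s_t=r_t=0$. By (7) and the triangle inequality,
$$R'\ge\mathbb E\Big[\mu_kY_k^-\mathbf 1\{\bar Y_k>0\}-\sum_{l<k}\mu_lY_l^+\Big]\ge\mu_k\,\mathbb E(\bar Y_k)_+-\frac{3H\mu_k}{\lambda-1}.$$
Since $R'/\mu_k\le H/\lambda$, we obtain $\mathbb E(\bar Y_k)_+\le7H/\lambda$.

By Markov's inequality, the average of $(\bar Y_k)_+/H$ over $k$ exceeds $0.1$ with probability at most $70/\lambda$. Combining this with (11) and (F2) shows that
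$$\frac1K\langle\epsilon,\hat\epsilon\rangle=\frac1L\sum_kQ_k\ge0.1,$$
except with probability at most $70/\lambda+e^{-L/200}$.

Every other codeword is independent of $\hat\epsilon$. By (F2), it reaches correlation $0.1$ with probability at most $e^{-K/200}$. There are at most $e^{K/400}$ other codewords and $K\ge L$, so a union bound completes the proof. ■

***Theorem 1:*** For every $\delta\in(0,1)$ there are $c,T_0>0$ with the following property. Let the game be $(d,\kappa)$-responsive, let $T\ge\max\{T_0,d^2\}$, and let $\sqrt T\le R\le c\kappa T$.

(a) There is a single silent code with $\log|\mathcal M|\ge c\,\Psi(d,R/\kappa)$ whose error probability is at most $\delta$ against every algorithm with regret $R$.

(b) Every deterministic algorithm with regret $R$ has $\mathcal C_\delta\ge c\,d\kappa^2T^2/R^2$.

*Proof:* Take $\lambda=140/\delta$ and $L_0=\lceil400\log(4/\delta)\rceil$. The error bound of Lemma 3 is then at most $\delta$ for all $L\ge L_0$. Implied constants below depend only on $\delta$.

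(a) Let $\Lambda=\sqrt d\,T^{3/2}/R'^2$, and choose
$$L=\max\Big\{L_0,\Big\lfloor\frac{\log\Lambda}{2\log(2\lambda)}\Big\rfloor\Big\},\qquad N=\Big\lfloor\sqrt{\frac Td}\min\Big\{\frac1{200\sqrt L},\frac{\Lambda}{(2\lambda)^{2L}}\Big\}\Big\rfloor,\qquad h=\Big\lfloor\frac T{LN}\Big\rfloor.$$
We have $L=O(\log T)$, $T/d\ge\sqrt T$ and $\Lambda\sqrt{T/d}=T^2/R'^2$. Therefore $N\ge1$ when $T_0$ is large and $c$ is small.

The first term of the minimum gives $h\ge T/(2LN)\ge10^4dN$. The second term, together with $2L\le2^L$, gives $H\ge T/(2L\sqrt N)\ge\lambda^LR'$. Thus Lemmas 2 and 3 apply.

If $\Lambda\ge(2\lambda)^{2L_0}$, the first term attains the minimum and $K=\Theta(\sqrt{dT\log\Lambda})$. Otherwise $L=L_0$ and $K=\Theta(dT^2/R'^2)$. In both cases $K=\Omega(\Psi(d,R/\kappa))$.

(b) Let the receiver play $r_t=0$. Since team B is deterministic, the sender can compute $v_t$ before round $t$. Replace the rule for $\theta_t$ in (8) by $\theta_t=-\operatorname{sign}(v_t-u_t)$, and let the sender play $s_t=\mu_k(\epsilon_b+\theta_t)/2$. The factor $1/2$ is accounted for in $R'$. The receiver can still compute $\theta_t$, $u_t$ and $\hat\epsilon_b$ from its observations.

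The left side of (10) is now nonpositive, so (9) requires only $h\ge10^4$. Take $L=L_0$, $N=\lfloor(2\lambda)^{-2L}T^2/R'^2\rfloor$ and $h=\lfloor T/(LN)\rfloor$. Then $h\ge10^4$ because $R'\ge\sqrt T$, and $H\ge\lambda^LR'$ as before. Lemma 3 applies with $K=\Theta(dT^2/R'^2)$. ■

The constants are large because we insist on decoding the whole message. With one stage and $H\ge10R'$, (7) and (11) already give $\mathbb EQ_1\ge0.2$. Randomly rounding $\hat\epsilon_b$ then recovers 60% of the signs on average, each by the end of its block.

### B. Regret Analysis

For the rest of this section, assume that
$$13\sqrt{\Delta T\log m}\le R\le T,\qquad0\le J\le1+\log_2(T/R).\tag{12}$$
These conditions give $R\ge100$ and $1+J\le2T/R$. Consequently
$$\eta_1^2T\le\tfrac29\log m,\qquad2+2J\le\eta_1T,\qquad\rho\le\tfrac1{10},\qquad\tau\ge3.\tag{13}$$
Write $D_t=\mathrm{KL}(p_t\|q_t)$.

***Lemma 4:*** In a phase $k\le J$, the update (6) satisfies $\rho D_t\le2\eta_k$ and $\|p_{t+1}-p_t\|_1\le3\eta_k$. Moreover, for every action $a$ and with sums taken over the phase,
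$$\eta_k\sum_t\langle c_t,p_t-e_a\rangle\le3\log m-\rho\sum_tD_t.\tag{14}$$

*Proof:* Write $\eta=\eta_k$ and $\ell_t=\log(p_t/q_t)$. The normalizing constant in (6) is $Z_t=\langle p_t,e^{-\rho\ell_t-\eta c_t}\rangle$. Jensen's and Hölder's inequalities give $-\eta-\rho D_t\le\log Z_t\le\eta$. Coordinatewise,
$$\ell_{t+1}=(1-\rho)\ell_t-\log(1-\rho+\rho e^{\ell_t})-\eta c_t-\log Z_t,$$
and $\rho\ell\le\log(1-\rho+\rho e^\ell)\le\ell_+$ for all real $\ell$.

Let $\beta=2\eta/\rho$. If $\|\ell_t\|_\infty\le\beta$, then $D_t\le\beta$ and
$$-\beta=-(1-\rho)\beta-2\eta\le\ell_{t+1}\le(1-2\rho)\beta+\rho\beta+2\eta=\beta.$$
By induction, $\rho D_t\le2\eta$ and $\|\rho\ell_t+\eta c_t\|_\infty\le3\eta$ throughout the phase. The bound on $\|p_{t+1}-p_t\|_1$ follows from (F1), and (F2) gives
$$\log Z_t\le-\rho D_t-\eta\langle c_t,p_t\rangle+\tfrac92\eta^2.$$
Since $q_{t+1}\ge q_t^{1-\rho}p_t^\rho$, we have
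$$\log\frac{p_{t+1,a}q_{t+1,a}}{p_{t,a}q_{t,a}}\ge-\eta c_{t,a}-\log Z_t\ge\eta\langle c_t,p_t-e_a\rangle+\rho D_t-\tfrac92\eta^2.$$
The left side sums to at most $2\log m$. Now (13) yields (14). ■

***Theorem 2:*** Under (12), Algorithm 1 has regret $R$.

*Proof:* Fix an action $a$ and consider the surrogate losses first. By (14), a phase $k\le J$ contributes regret at most $3\log m/\eta_k$. If it is completed, it contributes at most $-6\log m/\eta_k$.

In phase $J+1$, the vector $\tau\lfloor W/\tau\rfloor$ is within $2\tau$ of the cumulative loss of the phase. By (F1), with $\eta=\eta_{J+1}$, this phase contributes at most
$$\log m/\eta+\eta T/2+2\eta\tau T\le3\log m/\eta.$$
If round $T$ belongs to phase $k$, it follows that
$$\sum_{t=1}^T\langle c_t,p_t-e_a\rangle\le\frac{3\log m}{\eta_k}-\sum_{l<k}\frac{6\log m}{\eta_l}\le\frac{3\log m}{\eta_1}=\frac R2.$$

Next, we claim that $\|w_t-\bar z(t)\|_\infty\le\Delta$. By induction and (3),
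$$w_{t+1}\le\max\{w_t-1,\ z_j(t+1)\}\le\bar z(t+1)+\Delta,$$
and the lower bound is symmetric.

The total $\ell_1$-variation of $p_t$ is at most $3\eta_1T+2J$. Indeed, Lemma 4 covers the sampling phases, each change of batch contributes at most $\eta_{J+1}\tau$, and each change of phase contributes at most $2$. Since $\bar g(t)-c_t$ is the increment of $\bar z(t)-w_t$, summation by parts gives
$$\sum_{t=1}^T\langle\bar g(t)-c_t,p_t-e_a\rangle\le\Delta(2+2J+3\eta_1T)\le4\Delta\eta_1T\le\frac R2.$$
Both estimates hold on every sample path and for every $a$. Finally, $y_j(t)$ has conditional mean $p_t$ given the past and team A's simultaneous actions. Hence $\mathbb E\mathcal R_j\le R$. ■

### C. Relay Capacity of Algorithm 1

***Theorem 3:*** Let $T\ge m^2$, let $R$ satisfy (12), and put $\Lambda=\sqrt{m\log m}\,T^{3/2}/R^2$. There is an absolute constant $C$ such that, in every game:

(a) With $J=\lceil\log_4\Lambda\rceil_+$, Algorithm 1 has regret $R$ and $(1-\delta)\,\mathcal C_\delta\le C\,\Psi(m\log m,R)$.

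(b) With $J=0$, it has regret $R$ and $(1-\delta)\,\mathcal C_\delta\le C\,(m\log m)\,T^2/R^2$.

*Proof:* Since $\Lambda\le T^2/R^2$, both choices of $J$ satisfy (12), and Theorem 2 gives the regret. By (F4), it suffices to bound $I^*=I(M;y_j(1),\dots,y_j(T)\mid\omega)$ for an arbitrary silent code.

*Step 1: side information.* Let $F_t$ consist of the phase number of round $t$ and, in phase $J+1$, also the action $p_t$. In that phase, let $a_t$ be a blank symbol. The pair $(F_t,a_t)$ determines $y_j(t)$.

Between batches, each coordinate of $\lfloor W/\tau\rfloor$ changes by $-1$, $0$ or $1$. So the sequence $(F_t)$ takes at most $(T+1)^J3^{mT/\tau}$ values. In a sampling round, $a_t$ has law $p_t$ given $M$, $\omega$ and the entire past, which also determines $F_t$. The chain rule and (F4) therefore give
$$I^*\le J\log(T+1)+\frac{mT}\tau\log3+\mathbb E\sum_t\mathrm{KL}(p_t\|\pi_t).\tag{15}$$
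Here the sum is over sampling rounds, and $\pi_t$ is any distribution determined by $F_1,\dots,F_t$ and $a_1,\dots,a_{t-1}$. If $J=0$ the sum is empty, so we assume $J\ge1$ in Steps 2 and 3.

*Step 2: a predictor.* Let $\tilde q_t$ be uniform at the start of each phase, and let it be updated to $\tilde q_t^+=(1-\rho)\tilde q_t+\rho e_{a_t}$. Set
$$\pi_t=\frac{\tilde q_t+\rho}{1+m\rho},\qquad V_t=\sum_a\frac{(q_{t,a}-\tilde q_{t,a})^2}{\tilde q_{t,a}+\rho}.$$
Suppressing $t$, we have
$$\sum_a\frac{q_a^2}{\tilde q_a+\rho}=1-m\rho+\sum_a\frac{(q_a-\tilde q_a-\rho)^2}{\tilde q_a+\rho}\le1+2V+m\rho.$$
Also $\mathrm{KL}(p\|\pi)=D+\langle p,f\rangle+\log(1+m\rho)$, where $f=\log(q/(\tilde q+\rho))$. Applying (F4) to $\langle p,f\rangle$ gives
$$\mathrm{KL}(p_t\|\pi_t)\le2D_t+2V_t+2m\rho.\tag{16}$$
By the stopping rule and the bound $\rho D_t\le2\eta_1\le\log m$, we have $\sum_tD_t\le10J\log m/\rho$.

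*Step 3: the estimation error.* Set $V_t=0$ in phase $J+1$. Then $V_t$ vanishes at the start of every phase. In a sampling round, let $\nu_a=(1-\rho)\tilde q_{t,a}+\rho$. Then
$$\tilde q^+_{t,a}+\rho=\nu_a+\rho\mathbf 1\{a_t=a\},\qquad\nu_a\ge\max\{\rho,\ (1-\rho)(\tilde q_{t,a}+\rho)\}.$$
The difference $q_t-\tilde q_t$ is updated to $(1-\rho)(q_t-\tilde q_t)+\rho(p_t-e_{a_t})$, and the last term has conditional mean zero. Bounding the new denominators below by $\nu_a$, we obtain, whether or not the phase ends,
$$\mathbb E[V_{t+1}\mid\text{past}]\le(1-\rho)V_t+\rho\,\mathbb E\Big[\sum_a\frac{\rho\mathbf 1\{a_t=a\}}{\nu_a}\ \Big|\ \text{past}\Big].\tag{17}$$
Since $x\le\frac32\log(1+x)$ on $[0,1]$ and $-\log(1-\rho)\le2\rho$,
$$\frac{\rho\mathbf 1\{a_t=a\}}{\nu_a}\le\frac32\log\frac{\tilde q^+_{t,a}+\rho}{\tilde q_{t,a}+\rho}+3\rho.$$
Over one phase, the logarithms telescope to at most $\log m$. Summing (17) over $t$ and dividing by $\rho$ gives
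$$\sum_t\mathbb EV_t\le\tfrac32Jm\log m+3m\rho T.$$

*Step 4: conclusion.* The choice of $\tau$ gives $mT/\tau\le90\cdot4^{-J}\Lambda\sqrt{mT\log m}$. Substituting these estimates and the value of $\rho$ into (15) and (16) yields
$$I^*\le\big(100\cdot4^{-J}\Lambda+28\sqrt J\big)\sqrt{mT\log m}+3Jm\log m+J\log(T+1).$$
For $J=0$, the right side is $100(m\log m)T^2/R^2$. This proves (b), and also (a) when $\Lambda\le1$.

In the remaining case, $4^{-J}\Lambda\le1$ and $1\le J=O(\log(2+\Lambda))$. Because $T\ge m^2$ and $J=O(\log T)$, every term is $O(\sqrt{JmT\log m})$. This proves (a). ■

Theorems 1 and 3 together answer our question.

***Corollary 1:*** Fix a network, a responsive game and $\delta\in(0,1)$. There are $c_1,c_2>0$ such that, for all large $T$ and all $R\in[c_1\sqrt T,c_2T]$, the least relay capacity of an algorithm with regret $R$ is $\Theta(\Psi(1,R))$. Among deterministic algorithms it is $\Theta(T^2/R^2)$.

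The dependence on the number of actions is also nearly sharp. Consider the game of Lemma 1(a), with $T\ge m^2$ large, $R$ as in (12), and $nR\le T^{3/4-\gamma}$ for a fixed $\gamma>0$. The least capacity lies between $\Omega(\sqrt{mT\log T})$ and $O(\sqrt{mT\log m\log T})$. The constants depend only on $\gamma$ and $\delta$, so in this range poor connectivity offers no protection.

## V. EXAMPLE

Consider matching pennies on a fixed network, which is the game of Lemma 1(a) with $d=1$. Write $z_j=(-\zeta_j,\zeta_j)$. With the entropic prox-function, TDA plays $v_t=\tanh(\alpha_t\zeta_j(t))$. The stepsizes of [1] satisfy $\alpha_t\ge\alpha_0/\sqrt T$ for a constant $\alpha_0>0$.

If these mixed actions are observed exactly, the capacity is infinite for $T>n$. The sender encodes the message in its first action, and the receiver inverts the hyperbolic tangent.

The obvious remedy is to play a pure action sampled from the TDA strategy, but this is not enough. Let $h=\lceil4(n^2T/\alpha_0^2)^{1/3}\rceil$. To send a sign $\epsilon$, the sender plays $\epsilon$, $0$ and $-\epsilon$ for $h$ rounds each, while its teammates play $0$. By (3), in the middle $h$ rounds we have $\epsilon\zeta_j\ge h/n-\Delta\ge h/(2n)$ for large $T$. The sampled values $\epsilon v_t\in\{\pm1\}$ then have mean at least $\alpha_0h/(4n\sqrt T)$.

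By (F2), a majority vote over these rounds errs with probability at most $e^{-2}$. The errors are independent given the signs. The random codebook of §IV-A therefore gives $\mathcal C_\delta=\Omega(T/h)=\Omega(T^{2/3})$.

The table compares the four rules, with $R=13\sqrt{\Delta T\log2}$ in Algorithm 1.

| Algorithm of team B | Relay capacity |
|---|---|
| TDA | $\infty$ |
| Algorithm 1 with $J=0$ (optimal among deterministic rules) | $\Theta(T)$ |
| TDA with sampled actions | $\Omega(T^{2/3})$ |
| Algorithm 1 with $J$ as in Theorem 3(a) (optimal) | $\Theta(\sqrt{T\log T})$ |

## VI. CONCLUSION

A team that learns without regret in a responsive network game cannot keep its network to itself. We have determined, up to constant factors, how many bits it must carry for its opponents. Near the optimal regret the answer is $\Theta(\sqrt{T\log T})$. The opponents can achieve this amount without knowing the team's algorithm, and the team can hold them to it without changing its gossip protocol.

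Our upper bounds assume a known horizon and costs that are linear in the team's own action. The trade-off for nonlinear convex costs remains open, as does the logarithmic gap in the number of actions. It would also be useful to know whether the opponents can dispense with their shared seed.
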